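# Towards the Optimal Width for Transferring Pretrained ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance that a network travels during fine-tuning is a standard measure of how well its pretrained weights transfer. For two-layer ReLU networks, Liu, Long, Wang and Jordan (2019) bounded this distance by a kernel norm of the mismatch between the two tasks, at a width that is a large polynomial in the parameters of both datasets. This paper determines the width that such a bound needs. Let $n$ be the target sample size, $\lambda$ the least eigenvalue of the target Gram matrix, $\kappa$ the initialization scale, $D$ the distance moved in pretraining, and $B$ the kernel norm of the target residual. We prove three results. 1) After *arbitrary* pretraining, width $\tilde O\big(n/\lambda+n(D+B)^2/(\kappa^2\lambda^3)\big)$ suffices for gradient descent to fit the target at distance $(1\pm\epsilon)B$, and no fitting network is closer than $(1-\epsilon)B$. 2) Every term of this width is necessary, for every fine-tuning algorithm, when $n$ is at most polynomial in $1/\lambda$. 3) In the original setting with bounded labels, the required width is $\tilde\Theta\big(n^2/(\kappa^2\lambda^4)\big)$, with the upper bound holding for all $n$ and $\lambda$ and the lower bound in the same range as above.

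## 1 Introduction

Fine-tuning starts from weights learned on a source dataset $P$ and adapts them to a target dataset $Q$. When the tasks are related, the weights usually change little. This is often taken as the reason why the adapted network generalizes from few examples.

Liu et al. (2019, Theorem 2) made the first half of this picture precise. For a two-layer ReLU network trained on $P$ and then on $Q$ by gradient descent, they showed that

$$\|W(Q)-W(P)\|_F\le\sqrt{(y_Q-y_{P\to Q})^\top (H_Q^\infty)^{-1}(y_Q-y_{P\to Q})}+\text{remainder}.\tag{1}$$

Here $H_Q^\infty$ is the Gram matrix of the neural tangent kernel (NTK), and $y_{P\to Q}$ is the kernel prediction of the target labels from the source data. The remainder in their proof becomes small only when the width exceeds $(n_Pn_Q)^{20}(\lambda_P\lambda_Q)^{-16}$, where $n_P,n_Q$ are the sample sizes and $\lambda_P,\lambda_Q$ are the least eigenvalues. In particular, more source data requires a wider network.

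We first remove all assumptions on pretraining except one: it must end within Frobenius distance about $\kappa\sqrt{m\lambda_Q^3/n_Q}$ of the initialization, where $m$ is the width. Inside this ball we determine the fine-tuning distance up to a factor $1\pm\epsilon$. The ball is larger, by a factor of about $n_Q$, than the one given by existing worst-case perturbation arguments.

We then ask whether the ball can be enlarged further. We construct inputs on which, at this radius, no weights at all fit the target within a prescribed multiple of the predicted distance. The obstruction therefore applies to every algorithm.

Finally, we return to the setting of (1). We obtain a two-sided version at width $\tilde O(n^2/(\kappa^2\lambda^4))$, where $n=\max(n_P,n_Q)$ and $\lambda=\min(\lambda_P,\lambda_Q)$, and show that neither exponent can be lowered.

## 2 Related Work

The closest result is (1). It builds on Du et al. (2019), who control training by counting changed activation patterns, and on Arora et al. (2019), who bound the distance for a single task by $\sqrt{y^\top(H^\infty)^{-1}y}$. Shachaf et al. (2021) analyze fine-tuning under the width conditions of Arora et al. and derive risk bounds for linear teachers. Afzal et al. (2026) and Sun and Raskutti (2026) linearize around pretrained models, using regularization and early stopping respectively. Boursier and Flammarion (2026) study a two-timescale regime in which fine-tuning learns new features.

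For a single task with arbitrary inputs and independent Gaussian initialization, the best width we know of in the literature is $\tilde O(n^4/\lambda^4)$, and it is proved for convergence (Song and Yang, 2019). Their quadratic bound needs additional assumptions on the data. Oymak and Soltanolkotabi (2020) obtain width of order $n\|X\|^6/\lambda^4$, where $X$ is the input matrix. This is better than our bound for well-spread inputs and equals $n^4/\lambda^4$ in the worst case. Munteanu et al. (2022) reach $n^2/\lambda^2$ by pairing the initial weights and dropping the output normalization, which corresponds to $\kappa=\sqrt m$ here. They also prove an $\Omega(n)$ lower bound for memorization. Boix-Adserà and Littwin (2023) give tight conditions for the lazy approximation of Chizat et al. (2019), for models with Lipschitz derivatives. This excludes ReLU.

Several of our tools come from this literature. Controlling the Jacobian in operator norm over a Frobenius ball, and bounding eigenvalues by Hadamard powers, follow Oymak and Soltanolkotabi (2020). Song and Yang (2019) apply matrix Chernoff bounds to the Gram matrix. Ji and Telgarsky (2020) compare the iterates with a fixed reference solution. The new steps are a frequency decomposition of the activation changes, in the spirit of Ingham's inequalities for separated frequencies, and the lower-bound construction.

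## 3 Theoretical Analysis

### 3.1 Setup

We use the model of Liu et al. (2019):

$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \sigma(z)=\max\{z,0\}.$$

The initial weights $w_r(0)\sim\mathcal N(0,\kappa^2I_d)$ and the uniform signs $a_r$ are independent. Only $W=(w_1,\dots,w_m)$ is trained, and we identify it with a vector in $\mathbb R^{md}$. Thus $\|\cdot\|$ is the Euclidean norm on vectors and weight matrices, and the operator norm on other matrices.

The target inputs $x_1,\dots,x_{n_Q}$ are fixed unit vectors. Let $u_Q(W)$ be the vector of outputs on them. Let $Z_Q(W)\in\mathbb R^{md\times n_Q}$ be the Jacobian, with $(r,i)$ block $m^{-1/2}a_r\mathbb I\{w_r^\top x_i\ge0\}x_i$. Gradient descent on the squared loss is

$$W\leftarrow W-\eta Z_Q(W)\big(u_Q(W)-y_Q\big).$$

The Gram matrix $H_Q^\infty=\mathbb E\,Z_Q(W(0))^\top Z_Q(W(0))$ has entries $x_i^\top x_j(\pi-\arccos x_i^\top x_j)/(2\pi)$. We assume that its least eigenvalue $\lambda_Q$ is positive. Necessarily $\lambda_Q\le1/2$.

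When only one dataset is involved we drop the subscript. We write $H=H_Q^\infty$, $Z_0=Z(W(0))$, $H_0=Z_0^\top Z_0$ and $\|v\|_{H^{-1}}=\sqrt{v^\top H^{-1}v}$. The numbers $n\ge n_Q$ and $0<\lambda\le\lambda_Q$ may be any valid bounds. The letters $C,c$ denote positive absolute constants.

The pretrained matrix $W(P)$ is arbitrary. It may depend on the initialization and even on the target data. Define

$$D=\|W(P)-W(0)\|_F,\qquad B=\|y_Q-u_Q(W(P))\|_{H^{-1}},\qquad \mathcal R=\kappa\sqrt{\frac{m\lambda^3}{n\log 3n}}.$$

### 3.2 Improved Stability of the Jacobian

We first measure how far the weights can move before the Jacobian changes. Call $U=(U_1,\dots,U_m)\in\mathbb R^{d\times m}$ *spread* if $\max_r\|U_r\|\le\sqrt{2n/(m\lambda)}\,\|U\|_F$.

**Theorem 1 (The effect of pretraining on the Jacobian).** *Let $\beta,\delta\in(0,1/2]$ and $m\ge C\beta^{-2}\frac n\lambda\log^2\frac{n}{\beta\delta\lambda}$. Put $\mu=\lambda/2$. With probability at least $1-\delta$, we have $(1-\beta)H\preceq H_0\preceq(1+\beta)H$, and every $W$ with $\|W-W(0)\|_F\le c\beta^2\mathcal R$ satisfies*

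$$\|Z(W)-Z_0\|^2\le\beta\mu,\qquad \|(Z(W)-Z_0)^\top U\|\le\beta\sqrt\mu\,\|U\|\quad\text{for all spread }U.\tag{2}$$

Counting activation changes one input at a time gives the worst-case radius $\kappa\sqrt m(\lambda/n)^{3/2}$. That count allows a neuron to be close to all $n$ activation boundaries whenever it is close to one. A positive $\lambda$ rules this out: it separates the inputs, and so decorrelates their boundaries at scales below $\lambda$.

### 3.3 Improved Bound on the Weight Change

Stability on this ball determines the outcome of fine-tuning.

**Theorem 2 (The fine-tuning distance after arbitrary pretraining).** *Let $\epsilon,\delta\in(0,1/2]$ and $m\ge C\epsilon^{-2}\frac n\lambda\log^2\frac{n}{\epsilon\delta\lambda}$. With probability at least $1-\delta$, the following holds simultaneously for all $W(P)$ and $y_Q$ with*

$$D+B\le c\epsilon^2\mathcal R.$$

*Gradient descent from $W(P)$, with any step size $0<\eta\le1/(4\|H\|)$, converges to a matrix $W(Q)$. After $k$ steps its loss is at most $(1-\eta\lambda/2)^k$ times the initial loss. Moreover,*

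$$(1-\epsilon)B\ \le\ \min_{W:\,u_Q(W)=y_Q}\|W-W(P)\|_F\ \le\ \|W(Q)-W(P)\|_F\ \le\ (1+\epsilon)B.$$

Up to logarithms, the width requirement is

$$m\gtrsim\frac{n}{\epsilon^2\lambda}+\frac{n(D+B)^2}{\epsilon^4\kappa^2\lambda^3}.\tag{3}$$

The source enters only through $D$ and the residual. For example, minibatch gradient descent on the average of a 1-Lipschitz loss over unit inputs has $D\le\sum_k\eta_k$. The theorem then applies to a source of any size, even one with a singular Gram matrix. It also covers every checkpoint inside the ball at once.

To recover (1), define $H_P^\infty$ and the cross Gram matrix $H_{PQ}^\infty$ by the same kernel, with unit source inputs and $\lambda_P>0$. Put

$$y_{P\to Q}=(H_{PQ}^\infty)^\top(H_P^\infty)^{-1}y_P,\qquad B_P=\|y_P\|_{(H_P^\infty)^{-1}},\qquad B_{PQ}=\|y_Q-y_{P\to Q}\|_{(H_Q^\infty)^{-1}}.$$

**Corollary 1 (Task similarity determines the distance).** *Let $n=\max(n_P,n_Q)$, $\lambda=\min(\lambda_P,\lambda_Q)$ and $\epsilon,\delta\in(0,1/2]$. Fix both label vectors, and train on $P$ and then on $Q$ by gradient descent, with step sizes as in Theorem 2. If*

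$$m\ge C\,\frac{n\log3n}{\epsilon^4\lambda^3}\left(\frac{(B_P+B_{PQ})^2}{\kappa^2}+\frac n\delta\right),$$

*then with probability at least $1-\delta$ both stages converge to zero loss, and their limits satisfy*

$$\Big|\|W(Q)-W(P)\|_F-B_{PQ}\Big|\le\epsilon(B_P+B_{PQ})+C\kappa\sqrt{n/\delta}.$$

Solving for $\epsilon$ gives a remainder of order $m^{-1/4}$, so the corollary contains (1).

Suppose that the labels lie in $[-1,1]$ and $\kappa\le1$. The joint Gram matrix is positive semidefinite, so $\|y_{P\to Q}\|_{(H_Q^\infty)^{-1}}\le B_P$. Hence $B_P+B_{PQ}\le3\sqrt{n/\lambda}$. For fixed $\epsilon$ and $\delta$, width $O(n^2\log(3n)/(\kappa^2\lambda^4))$ therefore suffices. To make the first error term at most 1, width $\tilde O(n^4/(\kappa^2\lambda^6))$ suffices.

### 3.4 When does the bound fail?

Call a pair $(W(P),y_Q)$ *$M$-bad* if $B>0$ and no $W$ with $\|W-W(P)\|_F\le MB$ satisfies $u_Q(W)=y_Q$. On such a pair every fine-tuning algorithm misses the predicted distance by a factor $M$.

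**Theorem 3 (The necessity of the width).** *For all integers $K,M\ge1$ there are positive constants $C_0,c_0,n_0,\lambda_0$ with the following property. Whenever $0<\lambda\le\lambda_0$ and $n_0\le n\le\lambda^{-K}$, there are $n_Q\le n$ unit inputs in $\mathbb R^{3K+2}$ with $\lambda_Q\ge\lambda$, and labels $y^*\in[0,1]^{n_Q}$, for which the following statements hold.*

*(a) Fix any $m$ and $\kappa$, and put $\mathcal R_0=C_0\kappa\sqrt{m\lambda^3/n}$. With probability at least $0.9$, there is an $M$-bad pair with $D=0$ and $B\le\mathcal R_0$, and there are $M$-bad pairs with $D\le\mathcal R_0$ and $B$ arbitrarily small.*

*(b) If $m\le c_0n/\lambda$, then with probability at least $0.9$ there are $M$-bad pairs with $D=0$ and $B$ arbitrarily small.*

*(c) For every $\kappa\le1$ there is a width $m\ge c_0n^2/(\kappa^2\lambda^4)$ at which, with probability at least $0.9$, every $W$ with $u_Q(W)=y^*$ satisfies*

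$$\|W-W(0)\|_F>M\|y^*\|_{H^{-1}}+c_0\sqrt{n/\lambda}.$$

Parts (a) and (b) show that the terms in (3) involving $D$, involving $B$, and involving neither are each necessary. Taking $n=n_0$ shows that the exponents of $1/\lambda$ cannot be lowered. Taking $n=\lambda^{-K}$ with $K$ large shows the same for the exponents of $n$.

Part (c) applies to the setting of (1). Let the source be one input with label zero. Then $y_{P\to Q}=0$, and Theorem 2 applied to the source gives $D=O(\kappa)$ with probability at least $0.99$. For small $\lambda$, the conclusion of Corollary 1 therefore fails at a width of order $n^2/(\kappa^2\lambda^4)$.

## 4 Conclusion: Behind the Width Requirement

How far may pretraining move the weights before the kernel stops predicting the cost of fine-tuning? In the worst case the answer is $\kappa\sqrt{m\lambda^3/n}$, up to a logarithm. The lower bound explains this scale. A target task can depend on a fraction $\lambda/n$ of the neurons, each of which stops being useful after it moves by about $\kappa\lambda$.

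The constants in Theorem 3 depend on $K$, so the optimal width for fixed $\lambda$ and growing $n$ remains open. We do not claim that the logarithms or the powers of $\epsilon$ are optimal. Like (1), our results concern the distance travelled. Gradient descent may still converge at smaller widths, to a more distant solution.

## A Proofs of Theorems in Section 3

We begin with four standard facts.

**Matrix Chernoff bounds** (Tropp, 2012). Let $\bar X$ be the average of $m$ i.i.d. positive semidefinite matrices $X_r$, of order at most $n$ and norm at most $L$.

- (MC1) If $\mathbb EX_1=I$ and $0<\nu<1$, then $\|\bar X-I\|\le\nu$ except with probability $2n\exp(-\nu^2m/(3L))$.
- (MC2) We have $\|\bar X\|\le2\|\mathbb EX_1\|+L\log(n/\delta)/m$ except with probability $\delta$.

**Maximal inequality** (Stein, 1970). For $G\in L^2(\mathbb R)$, the function $\mathcal MG(t)=\sup_{\tau\ne0}|\tau^{-1}\int_t^{t+\tau}G|$ satisfies $\|\mathcal MG\|_{L^2}\le C\|G\|_{L^2}$.

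**Mean value formula.** We have $u(W')-u(W)=\bar Z^\top(W'-W)$, where $\bar Z$ is the average of $Z$ over the segment from $W$ to $W'$. If (2) holds along the segment, it also holds for $\bar Z$.

**Power series.** Let $S=(x_i^\top x_j)_{ij}$, and let $S^{\circ j}$ be its entrywise power, which is positive semidefinite. The series of $\arcsin$ gives

$$H=\tfrac14S+\sum_{j\ge1}b_jS^{\circ2j},\qquad b_1=\tfrac1{2\pi},\qquad b_j\ge cj^{-3/2}.\tag{4}$$

### A.1 Proof of Theorem 1

The proof has three steps. 1) We split the indicator of a thin slab into a small part and a high-frequency part. 2) We show that the high-frequency parts of different inputs are almost uncorrelated. 3) We group the neurons by how far they move and apply the split at each scale.

**Lemma 1.** *Let $s=\lambda/\sqrt{6\log3n}$ and $0<t\le s$. There is a function $\psi_t:\mathbb R\to[-2,2]$ such that $\mathbb I\{|z|\le t\}\le t/s+\psi_t(z)$ for all $z$ and, for $w\sim\mathcal N(0,I)$ and every vector $v$,*

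$$\mathbb E\Big(\sum_iv_i\psi_t(w^\top x_i)\Big)^2\le3t\|v\|^2.$$

*Proof.* Let $\chi$ be the indicator of $[-t,t]$, so that $|\hat\chi|\le2t$. Define

$$\psi_t(z)=\chi(z)-\frac1{2\pi}\int_{|\xi|\le1/s}\hat\chi(\xi)\exp(\mathrm i\xi z)\,d\xi.$$

The subtracted term is real and has absolute value at most $t/s$. This proves the pointwise claims. Plancherel's theorem gives $\|\psi_t\|_{L^2}^2\le2t$. With $z_i=w^\top x_i$, it follows that $\mathbb E\psi_t(z_i)^2\le t$.

Suppose that two distinct inputs form an angle $\phi\le1$. Testing $H$ on the difference of their coordinate vectors gives

$$\lambda\le\frac{1-\cos\phi}{2}+\frac{\phi\cos\phi}{2\pi}\le\frac\phi2.$$

Since $2\lambda\le1$, all pairwise angles are at least $2\lambda$. So for each $i$, at most one input makes an angle less than $\lambda$ with $-x_i$. For that input, Cauchy–Schwarz gives $|\mathbb E\psi_t(z_i)\psi_t(z_j)|\le t$.

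For every other $j\ne i$, the correlation $\varrho=x_i^\top x_j$ satisfies $|\varrho|\le\cos\lambda\le1-\lambda^2/3$. Put $\mathcal Q=\xi^2+\zeta^2+2\varrho\xi\zeta$. Plancherel's theorem in the plane gives

$$|\mathbb E\psi_t(z_i)\psi_t(z_j)|\le\frac{t^2}{\pi^2}\iint_{|\xi|,|\zeta|>1/s}\exp(-\mathcal Q/2)\,d\xi\,d\zeta.$$

On this region $\mathcal Q\ge2\lambda^2/(3s^2)=4\log3n$, so $\exp(-\mathcal Q/4)\le1/(3n)$. The integral of $\exp(-\mathcal Q/4)$ over the plane is $4\pi/\sqrt{1-\varrho^2}\le4\pi/\sin\lambda$. Since $t\le\lambda/2\le\sin\lambda$, the right side is at most $t/n$.

Every absolute row sum of the second-moment matrix is therefore at most $3t$, and so is its operator norm. ∎

We now prove the theorem. Let $\nu$ be a sufficiently small absolute multiple of $\beta$. The matrix $H_0$ is an average of $m$ i.i.d. positive semidefinite matrices of trace at most $n$. Conjugating by $H^{-1/2}$ and applying (MC1) with $L=n/\lambda$ proves the claim about $H_0$, except with probability $\delta/2$.

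Set

$$J=\big\lceil\log_2(\nu^{-2}\sqrt{n/\lambda})\big\rceil,\qquad t_j=2^{-j}s\quad(0\le j\le J).$$

Then $t_J\le\nu^2\lambda$ and $\sqrt n\,t_J/s\le\nu^2\sqrt\lambda$. Let $z_{ri}=w_r(0)^\top x_i/\kappa$ and $\Psi_{jr}=(\psi_{t_j}(z_{ri}))_i$, so that $\|\Psi_{jr}\|^2\le4n$. By Lemma 1, (MC2) and the assumed width, except with probability $\delta/2$,

$$\frac1m\sum_r\langle v,\Psi_{jr}\rangle^2\le6t_j+\frac{\nu^2\lambda}{J+1}\qquad\text{for all }j\le J\text{ and all unit }v.\tag{5}$$

The rest of the argument is deterministic. Let $\|W-W(0)\|_F\le\nu^2\mathcal R$ and $R_r=\|w_r-w_r(0)\|/\kappa$, so that

$$\frac nm\sum_rR_r^2\le\frac{\nu^4\lambda^3}{\log3n}.\tag{6}$$

Fix a unit vector $e$ and let $v_i=|e_i|$. The activation of neuron $r$ on $x_i$ can change only if $|z_{ri}|\le R_r$. Hence the $r$th block of $(Z(W)-Z_0)e$ has norm at most $h_r/\sqrt m$, where $h_r=\sum_iv_i\mathbb I\{|z_{ri}|\le R_r\}$.

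Let $I_j=\{r:t_{j+1}<R_r\le t_j\}$ for $j<J$, and let $I_J=\{r:R_r\le t_J\}$. By (6),

$$\frac{n|I_j|}{m}\le\frac{4\nu^4\lambda^3}{t_j^2}\qquad(j<J).\tag{7}$$

Put $k_r=|\langle v,\Psi_{jr}\rangle|$ for $r\in I_j$, and $k_r=0$ when $R_r>s$. We use Lemma 1 in the first case and $h_r\le\sqrt n$ in the second. In both cases,

$$h_r\le\ell_r+k_r,\qquad\text{where }\ell_r=2\sqrt n\,R_r/s+\nu^2\sqrt\lambda.$$

By (6), $m^{-1}\sum_r\ell_r^2\le C\nu^4\lambda$.

Let $K_j^2=m^{-1}\sum_{r\in I_j}k_r^2$. When $t_j\le\nu\lambda$ we bound $K_j^2$ by (5). Otherwise $j<J$, and we use $k_r^2\le4n$ and (7). Summing the geometric series gives

$$\sum_jK_j^2\le\nu^2\lambda+\sum_{t_j\le\nu\lambda}6t_j+\sum_{t_j>\nu\lambda}\frac{16\nu^4\lambda^3}{t_j^2}\le C\nu\lambda.$$

Thus $\|(Z(W)-Z_0)e\|^2\le C\nu\lambda$.

Next let $U$ be spread with $\|U\|=1$, and put $\omega_j^2=\sum_{r\in I_j}\|U_r\|^2$. Then $\sum_j\omega_j^2\le1$. By (7), $\omega_j^2\le8\nu^4\lambda^2/t_j^2$ for $j<J$. Cauchy–Schwarz and (5) give

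$$\begin{aligned}|\langle U,(Z(W)-Z_0)e\rangle|&\le C\nu^2\sqrt\lambda+\sum_j\omega_jK_j\\&\le C\nu\sqrt\lambda+\sum_{t_j\le\nu^2\lambda}\sqrt{6t_j}+\sum_{t_j>\nu^2\lambda}\frac{7\nu^2\lambda}{\sqrt{t_j}}\ \le\ C\nu\sqrt\lambda.\end{aligned}$$

Taking the supremum over $e$ proves (2). ∎

### A.2 Proof of Theorem 2

We first prove a deterministic statement about gradient descent with a stable Jacobian. We then combine it with Theorem 1.

#### A.2.1 Convergence of fine-tuning with a stable Jacobian

Assume $H_0\succeq\mu I$, where $\mu=\lambda/2$. Every $U=Z_0v$ is then spread, because $\|U_r\|\le\sqrt{n/m}\,\|v\|$ and $\|v\|\le\|U\|/\sqrt\mu$. For a starting point $W_0$ and labels $y$, put

$$\bar y=y-u(W_0),\qquad V=Z_0H_0^{-1}\bar y,\qquad b=\|V\|=\|\bar y\|_{H_0^{-1}}.$$

Here $Z_0$ is still the Jacobian at the random initialization $W(0)$.

**Lemma 2.** *Suppose that $\beta\le10^{-4}$, that $0<\eta\|H_0\|\le1/2$, and that (2) holds on the ball of radius $10b$ around $W_0$. Then each step of gradient descent from $W_0$ multiplies the loss by at most $1-\eta\mu$, and the iterates converge to a point $W_0+\Delta$ with*

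$$\|\Delta-V\|\le11\sqrt\beta\,b,\qquad|\langle U,\Delta-V\rangle|\le26\beta b\|U\|\quad\text{for all spread }U.\tag{8}$$

*Moreover, $\|\Delta\|^2\le(1+173\beta)b^2$, and every $W$ with $u(W)=y$ satisfies $\|W-W_0\|^2\ge(1-3\beta)b^2$.*

*Proof.* Write $\alpha=\sqrt\beta$, $\Delta_k=W_k-W_0$ and $e_k=u(W_k)-y$, and let $\tilde Z_k=Z(W_k)$. Every Jacobian or averaged Jacobian $Z$ on the ball satisfies $\|(Z-Z_0)e\|\le\alpha\|Z_0e\|$.

If $W_k$ and $W_{k+1}$ lie in the ball, then $e_{k+1}=e_k-\eta\bar Z^\top\tilde Z_ke_k$. Since $2(1-2\alpha-\alpha^2)-\frac12(1+\alpha)^4\ge1$, expanding the square gives

$$\|e_{k+1}\|^2\le\|e_k\|^2-\eta\|Z_0e_k\|^2\le(1-\eta\mu)\|e_k\|^2.\tag{9}$$

*The first steps.* Let $T=\lceil1/(\eta\mu)\rceil$, so that $1\le\eta\mu T\le3/2$. We show by induction that, for $k\le T$,

$$\|\Delta_k-V\|^2+\frac\eta2\sum_{j<k}\|e_j\|^2\le(1+98\beta\eta\mu k)b^2\le2b^2.\tag{10}$$

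This holds at $k=0$. If it holds at $k$, then $\|\Delta_k\|\le3b$. Averaging the Jacobian from $W_0$ to $W_k$ gives $e_k=\bar Z^\top\Delta_k-\bar y$. Since $Z_0^\top V=\bar y$, we have $\tilde Z_k^\top(\Delta_k-V)=e_k+\xi_k$, where

$$\xi_k=(\tilde Z_k-\bar Z)^\top\Delta_k-(\tilde Z_k-Z_0)^\top V,\qquad\|\xi_k\|\le7\alpha\sqrt\mu\,b.$$

Using $\eta\|\tilde Z_k\|^2\le1$, we obtain

$$\|\Delta_{k+1}-V\|^2-\|\Delta_k-V\|^2\le-\eta\|e_k\|^2+2\eta\|e_k\|\|\xi_k\|\le-\frac\eta2\|e_k\|^2+2\eta\|\xi_k\|^2.$$

This proves (10). By (9) the errors decrease, so (10) and Cauchy–Schwarz give

$$\|e_T\|\le2\sqrt\mu\,b,\qquad\eta\sum_{j<T}\|e_j\|\le3b/\sqrt\mu.$$

*The remaining steps.* Suppose that $W_T,\dots,W_k$ lie in the ball. For $T\le j<k$, (9) implies $\|e_j\|-\|e_{j+1}\|\ge\frac12\sqrt\mu\,\eta\|Z_0e_j\|$. Hence $\eta\sum_{j=T}^{k-1}\|Z_0e_j\|\le4b$, and $\|\Delta_k\|\le3b+4(1+\alpha)b\le8b$. The next step has length at most $(1+\alpha)\eta\|Z_0\|\|e_T\|\le2b$, so it stays in the ball.

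By induction all iterates stay in the ball and the path has finite length. Its limit fits $y$, and

$$\|\Delta\|\le8b,\qquad\eta\sum_{j\ge0}\|e_j\|\le7b/\sqrt\mu.$$

*The limit.* Let $\Pi$ be the orthogonal projection onto the range of $Z_0$. Then

$$(I-\Pi)\Delta=(I-\Pi)E,\qquad\text{where }E=-\eta\sum_j(\tilde Z_j-Z_0)e_j.$$

By (2), $\|E\|\le7\alpha b$, and $|\langle U,E\rangle|\le7\beta b\|U\|$ for spread $U$. Also $\bar y=\bar Z^\top\Delta$, which gives

$$\|\Pi\Delta-V\|\le\|(\bar Z-Z_0)^\top\Delta\|/\sqrt\mu\le8\alpha b.$$

Combining the two orthogonal components proves the first inequality in (8).

Now write $\Delta=V+(\Delta-V)$ in the last display. Since $V$ is spread, the bound improves to $\|\Pi\Delta-V\|\le12\beta b$. For spread $U$, the vector $\Pi U$ is also spread, so $|\langle U,(I-\Pi)E\rangle|\le14\beta b\|U\|$. This proves the second inequality in (8). Expanding $\|V+(\Delta-V)\|^2$ gives the upper bound on $\|\Delta\|^2$.

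*Other solutions.* Let $W_0+\Delta'$ fit $y$. We may assume $\|\Delta'\|\le b$. Put $x=\|\Delta'-V\|$. From $\bar y=\bar Z^\top\Delta'$ and $\|H_0^{-1}\bar y\|\le b/\sqrt\mu$ we get

$$b^2=\langle V,\Delta'\rangle+\langle H_0^{-1}\bar y,(\bar Z-Z_0)^\top\Delta'\rangle\le\langle V,\Delta'\rangle+\beta b^2+\alpha bx.$$

Therefore

$$\|\Delta'\|^2=x^2+2\langle V,\Delta'\rangle-b^2\ge(1-2\beta)b^2+x^2-2\alpha bx\ge(1-3\beta)b^2.\qquad∎$$

#### A.2.2 The fine-tuning distance

Apply Theorem 1 with $\beta=10^{-4}\epsilon$, and take $W_0=W(P)$. Then $H_0\succeq\mu I$ and $\eta\|H_0\|\le1/2$, and

$$(1+\beta)^{-1/2}B\le b\le(1-\beta)^{-1/2}B.$$

The ball of radius $10b$ around $W(P)$ lies within distance $11(D+B)$ of $W(0)$. If the constant $c$ in Theorem 2 is small enough, (2) holds on this ball, and Lemma 2 gives all the conclusions. The event of Theorem 1 depends on neither $W(P)$ nor $y_Q$, so the conclusions hold simultaneously. ∎

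### A.3 Proof of Corollary 1

We show that the pretrained outputs on the target are close to $y_{P\to Q}$, and then use Theorem 2. Write $H_P,H_Q$ for the two limiting Gram matrices and $Z_P,Z_Q$ for the two Jacobians at $W(0)$. Put $\varsigma=\kappa\sqrt{n/\delta}$ and $\beta=c\epsilon$.

Apply Theorem 1 to both datasets, with the common bounds $n,\lambda$ and failure probability $\delta/5$ each. The assumed width meets its hypothesis and makes its radius a sufficiently large multiple of $B_P+B_{PQ}+\varsigma$. On this event, the ranges of both $Z_P$ and $Z_Q$ consist of spread matrices.

*Initial outputs.* For either dataset, $\mathbb E\,u(W(0))u(W(0))^\top=\kappa^2\Sigma$, where $\Sigma_{ij}=\mathbb E\,\sigma(w^\top x_i)\sigma(w^\top x_j)$ and $w$ is standard Gaussian. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$, applied to $F(w)=\sum_iv_i\sigma(w^\top x_i)$, gives $\Sigma\preceq H+\frac1{2\pi}\mathbf 1\mathbf 1^\top$. By (4),

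$$(\mathbf 1^\top v)^2=\Big(\operatorname{tr}\sum_iv_ix_ix_i^\top\Big)^2\le n\,v^\top S^{\circ2}v\le2\pi n\,v^\top Hv.$$

Thus $\mathbf 1^\top H^{-1}\mathbf 1\le2\pi n$ and $\operatorname{tr}(H^{-1}\Sigma)\le2n$. By Markov's inequality, $\|u(W(0))\|_{H^{-1}}\le C\varsigma$ for both datasets, except with probability $2\delta/5$.

*The cross Gram matrix.* Let $v^*=H_P^{-1}y_P$. The vector $Z_Q^\top Z_Pv^*$ is an average of $m$ i.i.d. vectors with mean $y_{P\to Q}$. Each has expected squared norm at most $n\,v^{*\top}H_Pv^*=nB_P^2$. So, except with probability $\delta/5$,

$$\|Z_Q^\top Z_Pv^*-y_{P\to Q}\|_{H_Q^{-1}}\le B_P\sqrt{5n/(\lambda m\delta)}\le\beta B_P.$$

*Pretraining.* Apply Lemma 2 to $P$ with $W_0=W(0)$. Its quantities satisfy $b\le C(B_P+\varsigma)$ and $D=\|\Delta\|\le2b$. Also

$$\|V-Z_Pv^*\|=\|(H_P-Z_P^\top Z_P)v^*-u_P(W(0))\|_{(Z_P^\top Z_P)^{-1}}\le C(\beta B_P+\varsigma).$$

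The mean value formula gives

$$u_Q(W(P))-u_Q(W(0))-Z_Q^\top V=Z_Q^\top(\Delta-V)+(\bar Z_Q-Z_Q)^\top V+(\bar Z_Q-Z_Q)^\top(\Delta-V).$$

Each term on the right has $H_Q^{-1}$-norm at most $C\beta b$. For the first term, note that $\|Z_Q^\top A\|_{H_Q^{-1}}$ is at most twice the norm of the projection of $A$ onto the range of $Z_Q$, and use the second inequality in (8). For the other two terms, use (2) and the first inequality in (8).

Combining these estimates,

$$|B-B_{PQ}|\le\|u_Q(W(P))-y_{P\to Q}\|_{H_Q^{-1}}\le C(\beta B_P+\varsigma).$$

In particular $D+B\le C(B_P+B_{PQ}+\varsigma)$, so the argument of Section A.2.2 applies to $Q$ on the same event. It gives $|\|W(Q)-W(P)\|_F-B|\le C\beta B$, which completes the proof. ∎

### A.4 Proof of Theorem 3

The proof has three steps. 1) We construct a grid of inputs and a linear functional of the outputs. 2) We show that the gradient of this functional is concentrated on a small set of neurons. 3) We show that these neurons saturate, so that the functional changes much less than its linearization predicts.

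#### A.4.1 The inputs and the labels

Let $p=3K$ and $q=p+2$. Constants with subscripts depend only on those subscripts. Take integers $2\le L\le N$ and a small number $g>0$ with $N\le g^{-1/2}$, and put $h=Lg$. The inputs are the normalizations $x_{j,l}=\tilde x_{j,l}/\|\tilde x_{j,l}\|$ of

$$\tilde x_{j,l}=(1,\ hj,\ gl),\qquad j\in\{0,\dots,q\},\quad l\in\{0,\dots,N-1\}^p.$$

Thus $n_Q=(q+1)N^p$. All coordinates except the first are at most $q\sqrt g$. We take $g$ small enough that $\|\tilde x_{j,l}\|^2\le2$ and $(2q+1)h\le1$.

**Lemma 3.** *We have $\lambda_Q\ge c_*g$, where $c_*>0$ depends only on $p$.*

*Proof.* For two inputs, Lagrange's identity gives $1-(x^\top x')^2\ge\|\tilde x-\tilde x'\|^2/4$. For fixed $x$, the differences $\tilde x-\tilde x'$ are distinct points of $\{0\}\times g\mathbb Z^{p+1}$. The off-diagonal row sums of $S^{\circ2j}$ are therefore at most

$$\sum_{z\in\mathbb Z^{p+1}\setminus\{0\}}\exp(-jg^2\|z\|^2/4),$$

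which is at most $1/2$ for $j\ge C_p/g^2$. For these $j$ we have $S^{\circ2j}\succeq I/2$. Summing over them in (4) proves the claim. ∎

Define the labels and a test vector by

$$y^*_{j,l}=\frac{\mathbb I\{j=q\}}{\|\tilde x_{j,l}\|},\qquad e_{j,l}=(-1)^{q-j}\binom qj\|\tilde x_{j,l}\|.$$

Then $e^\top y^*=N^p$ and $\|e\|^2\le C_pN^p$.

Write a standard Gaussian neuron as $w=(t,v_0,v)\in\mathbb R\times\mathbb R\times\mathbb R^p$, and let

$$A=\Big\{1\le v_0\le2,\quad\|v\|_\infty\le\frac L{4pN},\quad\frac h4<t+qhv_0<\frac{3h}4\Big\}.$$

On $A$ we have $|gl^\top v|\le h/4$, so exactly the inputs with $j=q$ are active. Also, $\mathbb P(A)$ lies between $c_ph(L/N)^p$ and $C_ph(L/N)^p$. Put

$$\bar B=\mathbb P(A)^{-1/2},\qquad\Gamma=N^p/\bar B,\qquad\text{so that}\quad\Gamma^2\ge c_phL^pN^p.$$

For any vector $\theta$, the first coordinate of $\sum_i\theta_i\mathbb I\{w^\top x_i\ge0\}x_i$ equals $\theta^\top y^*$ on $A$. Hence $\theta^\top H\theta\ge\mathbb P(A)(\theta^\top y^*)^2$. Taking $\theta=H^{-1}y^*$ gives

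$$\|y^*\|_{H^{-1}}\le\bar B.\tag{11}$$

#### A.4.2 The gradient is concentrated on few neurons

We have $e^\top u(W)=m^{-1/2}\sum_ra_rF(w_r)$, where

$$F(w)=\sum_{j,l}(-1)^{q-j}\binom qj\sigma(t+hjv_0+gl^\top v).$$

Write its gradient $\sum_ie_i\mathbb I\{w^\top x_i\ge0\}x_i$ as $(G_\parallel,G_\perp)$, where $G_\parallel$ is the first coordinate. Let $\mathcal C=\{v:\|v\|_\infty\le L^2/N\}$.

The $q$th difference annihilates affine functions, and $\sigma$ is 1-Lipschitz. Consequently,

$$|F(w)|\le C_pN^ph|v_0|,\qquad F(w)=G_\parallel(w)=0\quad\text{if }v\in\mathcal C\text{ and }|t|>qh|v_0|+pL^2g.\tag{12}$$

**Lemma 4.** *We have*

$$\mathbb E_{v_0,v}\Big[\mathbb I\{v\notin\mathcal C\}\int_{\mathbb R}G_\parallel^2\,dt\Big]\le\frac{C_p\Gamma^2}L,\qquad\mathbb E\|G_\perp\|^2\le C_pg\Gamma^2.$$

*Proof.* Let $T(\phi)=\sum_{k=0}^{N-1}\theta_k\exp(\mathrm ik\phi)$, let $z\sim\mathcal N(0,1)$, and let $\omega,a>0$. We claim that

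$$\mathbb E|T(\omega z)|^2\le\Big(2+\frac3\omega\Big)\|\theta\|^2,\tag{13}$$

and that, if all $\theta_k=1$,

$$\mathbb E\big[|T(\omega z)|^2\,\mathbb I\{|z|>a\}\big]\le2N+\frac8{\omega^2a}.\tag{14}$$

To see this, cut the line into periods of length $2\pi/\omega$, with one centered at zero. The Lebesgue integral of $|T(\omega z)|^2$ over each period is $2\pi\|\theta\|^2/\omega$. On a noncentral period, the Gaussian density is at most its average over the adjacent half-period on the side of the origin. These half-periods are disjoint, so the noncentral periods contribute at most $2\|\theta\|^2$ in total. On the central period the density is at most $(2\pi)^{-1/2}$, which gives (13). For (14), use also $|T(\phi)|\le\pi/|\phi|$ on that period.

Each coordinate of the gradient is a sum of the indicators $\mathbb I\{t+hjv_0+gl^\top v\ge0\}$, with weights that factor over $j,l_1,\dots,l_p$ and sum to zero in $j$. It is therefore a compactly supported step function of $t$. By Plancherel's theorem, its squared $L^2(dt)$ norm equals

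$$\frac h{2\pi}\int_{\mathbb R}\zeta^{-2}\,|T_0(\zeta v_0)|^2\prod_{k=1}^p|T_k(\zeta v_k/L)|^2\,d\zeta,$$

where $T_0,\dots,T_p$ are the trigonometric polynomials of the factors.

For $G_\parallel$, we have $|T_0(\phi)|=|\exp(\mathrm i\phi)-1|^q$, so $\mathbb E|T_0(\zeta v_0)|^2\le C_p\min(1,\zeta^{2q})$. The other polynomials have all coefficients equal to one. Take $\omega=|\zeta|/L$ and $a=L^2/N$. By (13), each of them contributes at most $3NL(1+1/|\zeta|)$. By (14), one restricted to $|v_k|>a$ contributes at most $8N(1+1/|\zeta|)^2$. A union bound over $k$ bounds the first expectation in the lemma by

$$C_phN^pL^{p-1}\int_{\mathbb R}\zeta^{-2}\min(1,\zeta^{2q})(1+1/|\zeta|)^{p+1}\,d\zeta.$$

The integral is finite because $q=p+2$. This proves the first claim.

A coordinate of $G_\perp$ carries an extra weight $hj$ or $gl_k$. The weight $hj$ changes $|T_0(\phi)|$ to $hq|\exp(\mathrm i\phi)-1|^{q-1}$. The weight $gl_k$ multiplies the bound (13) for $T_k$ by at most $(gN)^2$. In both cases the integral over $\zeta$ remains finite. Since $h\le gN\le\sqrt g$ and the density of $t$ is bounded, $\mathbb E\|G_\perp\|^2\le C_pg\,hN^pL^p$. ∎

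#### A.4.3 These neurons saturate

**Lemma 5.** *Fix $\gamma\in(0,1)$. For every sufficiently large $L$ there are $\Lambda\ge1$ and $g_0>0$, depending only on $p,\gamma,L$, such that the following holds whenever $g\le g_0$ and $L\le N\le g^{-1/2}$. Fix any $m$ and $\kappa$, and put $\mathcal D=\kappa\sqrt{\Lambda mg^3/N^p}$. With probability at least $0.95$,*

$$\big|e^\top\big(u(W)-u(W(0))\big)\big|\le\gamma\Gamma\mathcal D\qquad\text{whenever }\|W-W(0)\|_F\le\mathcal D.$$

*Proof.* By homogeneity we may take $\kappa=1$. Put $\rho=\mathcal D/\sqrt m$, so that $\rho\Gamma\ge c_p\sqrt\Lambda\,g^2$. We bound the change of $F$ when a neuron $w$ moves by $\Delta=(\tau,\Delta_\perp)\ne0$. We first move the coordinate $t$ and then the other coordinates.

*Moving $t$ when $v\notin\mathcal C$.* The change is at most $|\tau|\Phi_1(w)$, where $\Phi_1=\mathbb I\{v\notin\mathcal C\}\mathcal MG_\parallel$ and the maximal function is taken in $t$. The maximal inequality and Lemma 4 give $\mathbb E\Phi_1^2\le C_p\Gamma^2/L$.

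*Moving $t$ when $v\in\mathcal C$.* Let $R=\Lambda^{1/3}g$. If $|\tau|\le R(1+|v_0|)$, then (12) bounds the change by

$$\Xi(w)=C_pN^ph|v_0|\;\mathbb I\{v\in\mathcal C,\ |t|\le C_{p,L}R(1+|v_0|)\}.$$

Since $\mathbb P(v\in\mathcal C)\le(L^2/N)^p$, we have $\mathbb E\Xi\le C_{p,L}\Lambda^{1/3}g^2$.

If $|\tau|>R(1+|v_0|)$, then $|v_0|\le\tau^2/R^2$. By (12) the change is at most $\Theta_1\tau^2$, where $\Theta_1=C_pN^ph/R^2$. Note that $\Theta_1\rho^2\le C_{p,L}\Lambda^{1/3}g^2$.

*Moving the other coordinates.* Every point $w'$ on this segment is within $\|\Delta\|$ of $w$, so

$$\|G_\perp(w')\|\le\|G_\perp(w)\|+C_p\sqrt g\sum_i|e_i|\,\mathbb I\{|w^\top x_i|\le\|\Delta\|\}.$$

Use Lemma 1 with $n=n_Q$ and $\lambda=c_*g$. Its scale $s$ satisfies $c_pg/\sqrt{\log(1/g)}\le s\le C_pg$. Set

$$Y(w)=\sum_{j\ge0}\Big|\sum_i|e_i|\,\psi_{2^{-j}s}(w^\top x_i)\Big|.$$

Minkowski's inequality gives $\mathbb EY^2\le36s\|e\|^2\le C_p\Gamma^2$. If $\|\Delta\|\le s$, round it up to the nearest scale $2^{-j}s$ and apply Lemma 1. If $\|\Delta\|>s$, bound each indicator by one. In both cases,

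$$\sum_i|e_i|\,\mathbb I\{|w^\top x_i|\le\|\Delta\|\}\le Y(w)+2\|e\|_1\|\Delta\|/s.$$

The change of $F$ is therefore at most $\|\Delta\|\Phi_2(w)+\Theta_2\|\Delta\|^2$, where

$$\Phi_2=\|G_\perp\|+C_p\sqrt g\,Y,\qquad\Theta_2=C_p\sqrt g\,N^p/s.$$

Here $\mathbb E\Phi_2^2\le C_pg\Gamma^2$ by Lemma 4, and $\Theta_2\rho^2\le C_p\Lambda g^2\sqrt{g\log(1/g)}$.

*Summing over the neurons.* By Markov's inequality, with probability at least $0.95$ the averages of $(\Phi_1+\Phi_2)^2$ and of $\Xi$ over the initial neurons are at most 40 times their expectations. On this event, for all displacements with $m^{-1}\sum_r\|\Delta_r\|^2\le\rho^2$, Cauchy–Schwarz gives

$$\frac1{m\rho\Gamma}\sum_r\big|F(w_r(0)+\Delta_r)-F(w_r(0))\big|\le\frac{C_p}{\sqrt L}+\frac{C_{p,L}}{\Lambda^{1/6}}+C_p\sqrt{\Lambda g\log(1/g)}.$$

Choose $L$ large, then $\Lambda$ large, then $g_0$ small, so that the right side is at most $\gamma$. Multiplying by $\sqrt m\,\rho\Gamma=\Gamma\mathcal D$ proves the lemma. ∎

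#### A.4.4 The three lower bounds

Take $\gamma=1/(6M)$, and fix a large $L$ and the corresponding $\Lambda$. Set

$$g=\lambda/c_*,\qquad N=\big\lfloor(n/(q+1))^{1/p}\big\rfloor.$$

For large $n_0$ and small $\lambda_0$ we have $L\le N\le\lambda^{-1/3}\le g^{-1/2}$ and $g\le g_0$. Also $c_pn\le N^p\le n_Q\le n$, and $\lambda_Q\ge\lambda$ by Lemma 3. In particular $\mathcal D\le\mathcal R_0$ for a suitable $C_0$.

**Part (a).** Work on the event of Lemma 5. Fix an integer $T\ge1$ and put $\tau=\mathcal D/(TM\bar B)$. By (11), every pair $(W,\,u(W)+\tau y^*)$ has $0<B\le\mathcal D/(TM)$.

Start from $W_0=W(0)$. As long as $(W_j,\,u(W_j)+\tau y^*)$ is not $M$-bad, choose $W_{j+1}$ within distance $\mathcal D/T$ of $W_j$ that fits these labels. If this continued for $T$ steps, we would have $\|W_T-W_0\|\le\mathcal D$ and

$$e^\top\big(u(W_T)-u(W_0)\big)=T\tau N^p=\Gamma\mathcal D/M,$$

contradicting Lemma 5. So some $W_j$ with $j<T$ gives an $M$-bad pair, with $D\le j\mathcal D/T$. The choice $T=1$ proves the first claim, and large $T$ proves the second.

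**Part (b).** The set $\{v\in\mathcal C,\ |t|\le qh|v_0|+pL^2g\}$ has probability at most $C_{p,L}\,g/N^p$. If $m\le c_0n/\lambda$, then with probability at least $0.95$ it contains none of the neurons $w_r(0)/\kappa$. By (12), Lemma 4 and Markov's inequality, with probability at least $0.9$,

$$\|Z_0e\|^2\le C_p(1/L+g)\Gamma^2\le\gamma^2\Gamma^2.$$

The last step holds because $L$ is large and $g$ is small.

Almost surely no initial preactivation vanishes, so $u$ is affine near $W(0)$. For small $\tau>0$, every $W$ within distance $M\tau\bar B$ of $W(0)$ therefore satisfies

$$e^\top\big(u(W)-u(W(0))\big)\le\gamma M\tau N^p<\tau e^\top y^*.$$

By (11), the pair $(W(0),\,u(W(0))+\tau y^*)$ is $M$-bad.

**Part (c).** Let

$$m=\Big\lceil\frac{4M^2\bar B^2N^p}{\kappa^2\Lambda g^3}\Big\rceil.$$

Since $\bar B^2\ge c_{p,L}N^p/g$, we have $m\ge c_0n^2/(\kappa^2\lambda^4)$ and $\bar B\ge c_0\sqrt{n/\lambda}$. For small $\lambda_0$ the number inside the ceiling is at least one, so $2M\bar B\le\mathcal D\le3M\bar B$.

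The signs are independent, so (12) gives $\mathbb E\big(e^\top u(W(0))\big)^2\le C_p\kappa^2N^{2p}h^2$. For small $\lambda_0$, it follows that $|e^\top u(W(0))|<N^p/2$ with probability at least $0.95$. On this event and the event of Lemma 5, every $W$ within distance $\mathcal D$ of $W(0)$ satisfies

$$e^\top u(W)<N^p/2+3M\gamma\Gamma\bar B=N^p=e^\top y^*.$$

No such $W$ fits $y^*$. By (11), $\mathcal D\ge M\|y^*\|_{H^{-1}}+\bar B$, which proves (c). ∎
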